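# A Neyman–Pearson lemma for generalized likelihood ratio tests in additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized likelihood ratio (GLR) test compares two nonparametric fits through their residual sums of squares. It is thought to lack the optimality of a true likelihood ratio test, because the loss function (LF) test can have higher Pitman efficiency. It is also thought to need less smoothing than estimation does. We show that a suitable choice of smoother removes both drawbacks.

With Gaussian errors of known variance, every log Bayes factor between compactly supported priors is exactly the GLR statistic of two least squares fits with convex penalties, centered by log-determinant degrees of freedom. Consequently, for every sample size, every design and arbitrary compact component classes, GLR tests form an essentially complete class, and one of them is exactly minimax. At an exponentially small cost in power, the two fits also estimate at the metric entropy rate.

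For components of Hölder smoothness $s$, unknown variance and non-Gaussian errors, we give an explicit linear fit that is rate optimal for estimation. Its ordinary GLR statistic shows the Wilks phenomenon and attains the optimal testing rate $n^{-2s/(4s+1)}$. The quadratic LF test cannot do this: its best rate over all estimation-optimal linear fits is $n^{-s(4s+3)/\{2(2s+1)^2\}}$.

*Keywords:* Generalized likelihood ratio, Loss function, Complete class, Optimal transport, Wilks phenomenon

## 1 Introduction

Additive models describe a multivariate regression by univariate functions, each of which can be estimated at a univariate rate (Stone, 1985). The data satisfy

$$Y_i=\alpha_0+\sum_{j=1}^d m_j(X_{ij})+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $d\ge2$ and the errors are independent with mean zero and variance $\sigma^2$. A basic question is whether one component vanishes when the others are unknown.

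Fan, Zhang and Zhang (2001) proposed to answer such questions by inserting nonparametric fits into the likelihood ratio. Fan and Jiang (2005) developed this GLR test for classical backfitting. Chatla (2022) did so for the simplified smooth backfitting of Huang and Yu (2019), whose smoother matrices are symmetric and shrinking. These papers establish the Wilks phenomenon, meaning that the limiting null law is free of nuisance parameters. They also obtain the testing rates of Ingster (1993) over particular smoothness classes.

Two objections remain. The first concerns power. Hong and Lee (2013) compared the fits directly through a loss function, found a higher Pitman efficiency, and concluded that the GLR test does not inherit the optimality given by the Neyman–Pearson lemma. Chatla (2022) carried this comparison to model (1), and Mammen and Sperlich (2022) studied a related statistic. Ratios of maximized likelihoods can also be suboptimal (Lehmann, 2006; Wei, Wainwright and Guntuboyina, 2019).

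The second objection concerns tuning. Optimal testing rates are proved with a smoothing parameter that is not optimal for estimation (Fan et al., 2001; Shang and Cheng, 2013; Liu, Shang and Cheng, 2018). Chatla (2022) suggests that bandwidths chosen for estimation may serve for testing, but the optimal rate in that paper still uses a bandwidth chosen for testing.

This study answers both objections.

- Theorem 1 shows that every Gaussian marginal likelihood is the Jacobian-corrected likelihood of exactly one symmetric shrinking smoother, which is nonlinear in general.
- Theorem 2 is the resulting Neyman–Pearson lemma: any test, including any LF test, is matched or improved by a GLR test.
- Theorem 3 gives an exactly minimax GLR test, and shows that accurate estimation by the same fits costs almost no power.
- Theorems 4 and 5 treat linear fits that are optimal for estimation. Among these, the GLR test can attain the optimal testing rate and the quadratic LF test cannot.

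Theorems 1–3 are nonasymptotic. They require no smoothness or convexity of the component classes and no condition on the design. To our knowledge, earlier optimality results for smoothed GLR tests all concern rates over specific classes.

Several ingredients are borrowed. The smoother comes from the transport map of Brenier (1991) and the contraction theorem of Caffarelli (2000), which Valdimarsson (2007) applied to Gaussian convolutions. García Trillos and Sen (2023) denoise by transporting to the law of the signal, whereas we transport to the law of the noise. Our risk calculation combines the identity of Stein (1981) with the determinant inequality used by Cordero-Erausquin (2002). The covering prior is that of Yang and Barron (1999), and the decision-theoretic step goes back to Wald (1950). For linear smoothers, the log-determinant correction appears in Hutter (2007). Asking one estimator to be optimal for two purposes follows Bickel and Ritov (2003).

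Section 2 introduces the smoothers and Section 3 the test statistics. Section 4 contains the finite-sample theory, Section 5 compares the two tests for linear fits, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Symmetric Shrinking Smoothers

Write (1) as $y=\theta+\epsilon$ in $\mathbb R^n$. Let $p_\theta$ be the density of $N(\theta,\sigma^2I)$. For a finite measure $\pi$, put $p_\pi=\int p_\theta\,d\pi(\theta)$. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$.

### 2.1 Definition

A map $S:\mathbb R^n\to\mathbb R^n$ is a *symmetric shrinking smoother* if it is 1-Lipschitz and is the gradient of a convex function. Its Jacobian $\nabla S$ exists almost everywhere and is symmetric with eigenvalues in $[0,1]$. By Moreau (1965), these maps are exactly the penalized least squares fits

$$S(y)=\arg\min_{\theta}\left\{\tfrac12\|y-\theta\|^2+J(\theta)\right\},$$

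where $J$ is proper, lower semicontinuous and convex. Moreover, $S$ is of this type if and only if its residual map $T=I-S$ is.

Backfitting with symmetric shrinking matrices corresponds to a quadratic $J$ (Buja, Hastie and Tibshirani, 1989).

### 2.2 Estimation

We use two constructions.

**The transport smoother.** Let $\pi$ be a prior for $\theta$. Let $T_\pi$ be the gradient of a convex function that carries $p_\pi$ to the noise density $p_0$, and put

$$S_\pi(y)=y-T_\pi(y).$$

When $\theta$ is drawn from $\pi$, the residuals have exactly the law of the errors. For example, $\pi=N(0,\Sigma)$ gives the linear smoother $I-(I+\Sigma/\sigma^2)^{-1/2}$.

**An average of two additive fits.** Let the covariates lie in $[0,1]$, fix $s>0$, and put $s_0=\lceil s\rceil$. Let $\mathcal S_k$ consist of the functions that are polynomials of degree less than $s_0$ on each of $k$ equal cells. For a multiple $K$ of $k$, define

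$$\mathcal V_0=\sum_{j<d}\mathcal S_k(x_j),\qquad \mathcal V_1=\mathcal V_0+\mathcal S_k(x_d),\qquad \mathcal V_2=\mathcal V_0+\mathcal S_K(x_d).$$

Let $P_0,P_1,P_2$ be the least squares projections onto these spaces, evaluated at the design. Each can be computed by backfitting. We take

$$S_0=P_0,\qquad S_1=(1-a)P_1+aP_2,\qquad a=\sqrt{k/K}.\tag{2}$$

The weight $a$ is small enough that the fine fit $P_2$ does not increase the order of the variance.

## 3 Proposed Test Statistics

We test

$$H_0:m_d=0\qquad\text{against}\qquad H_1:m_d\ne0.$$

Let $S_0$ and $S_1$ be the fits of the null and the full model, and let $RSS_i=\|y-S_i(y)\|^2$.

### 3.1 The Generalized Likelihood Ratio Test

The ordinary GLR statistic is

$$\lambda_n=\frac n2\,\frac{RSS_0-RSS_1}{RSS_1},$$

or $(RSS_0-RSS_1)/(2\sigma^2)$ when $\sigma$ is known. Before use it is centered by a constant that reflects the degrees of freedom of the fits.

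For a nonlinear smoother the degrees of freedom depend on the data. We measure them by

$$D_S(y)=-\log\det\{I-\nabla S(y)\}=\operatorname{tr}\nabla S+\tfrac12\operatorname{tr}\{(\nabla S)^2\}+\cdots.$$

Define the fitted likelihood $L_S(y)=p_0\{y-S(y)\}\,e^{-D_S(y)}$ and the centered statistic

$$\Lambda_n=\log\frac{L_{S_1}(y)}{L_{S_0}(y)}=\frac{RSS_0-RSS_1}{2\sigma^2}-(D_{S_1}-D_{S_0}).\tag{3}$$

For linear smoothers the centering is a constant, so (3) gives the ordinary test.

### 3.2 The Loss Function Test

With quadratic loss, the LF statistic is

$$q_n=\frac{\|S_1(y)-S_0(y)\|^2}{RSS_1/n}.$$

Both tests reject for large values.

## 4 Finite-Sample Results

Let $\mathcal F_1,\dots,\mathcal F_d$ be classes of functions with $0\in\mathcal F_d$. Let $\Theta_1$ be the set of mean vectors in (1) with $|\alpha_0|\le B$ and $m_j\in\mathcal F_j$. Let $\Theta_0$ be the subset obtained with $m_d=0$.

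We write $\mathcal H(s,B)$ for the functions on $[0,1]$ whose derivatives of orders $0,\dots,s_0-1$ are bounded by $B$, the last being $(s-s_0+1)$-Hölder with constant $B$. This section uses only the first assumption below. The others are for Section 5.

**(A.1)** The design is fixed, and $\Theta_0\subsetneq\Theta_1$ are nonempty and compact. The errors are $N(0,\sigma^2)$ with $\sigma$ known.

**(A.2)** The covariate vectors are i.i.d. with a density $f$ on $[0,1]^d$ that is bounded away from zero and infinity. Its univariate and bivariate marginals $f_j$ and $f_{jl}$ are Lipschitz.

**(A.3)** For some $s>1/2$, each $m_j$ belongs to $\mathcal H(s,B)$ and satisfies $Em_j(X_j)=0$. Also $|\alpha_0|\le B$.

**(A.4)** The errors are i.i.d. and independent of the covariates, with unknown variance $\sigma^2>0$ and a finite fourth moment.

### 4.1 The GLR Statistic as an Exact Likelihood Ratio

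**Theorem 1 (Representation).** *Suppose that (A.1) holds, and let $\pi$ be a probability measure on $\mathbb R^n$ with compact support.*

*(i) $S_\pi$ is a symmetric shrinking smoother, and it is the only one for which $L_S=p_\pi$ almost everywhere.*

*(ii) Every value of $S_\pi$ lies in the convex hull of the support of $\pi$.*

*(iii) For every $\theta\in\mathbb R^n$,*

$$E_\theta\|S_\pi(y)-\theta\|^2\le2\sigma^2\,\mathrm{KL}(p_\theta\,\|\,p_\pi).$$

*In particular, if $S_i=S_{\pi_i}$, then $\Lambda_n=\log(p_{\pi_1}/p_{\pi_0})$ almost everywhere.*

**Remark 1.** Part (ii) makes these smoothers fits of the stated models. If $\pi$ is supported on $\Theta_0$, then $S_\pi(y)$ is an additive function of the first $d-1$ covariates, with components in the convex hulls of the $\mathcal F_j$.

**Remark 2.** A log Bayes factor can also be written as a difference of minimized *penalized* criteria whose minimizers are posterior means. Those penalties are nonconvex in general (Gribonval, 2011). In (3) the penalties are convex and their values do not enter the statistic.

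**Remark 3.** Lemma 1 shows that $\int L_S\le1$ for every symmetric shrinking smoother. This gives an exact Wilks phenomenon when the nuisance part ranges over a linear space. Apply (3) in the orthogonal complement of that space, with $S_0=0$. The null law of $\Lambda_n$ is then free of the nuisance functions, and Markov's inequality gives $\Pr(\Lambda_n>t)\le e^{-t}$ for every convex penalty.

### 4.2 Power of GLR Tests

A test is a measurable function $\phi:\mathbb R^n\to[0,1]$. In this section, a *GLR test* is a test $I\{\Lambda_n>c\}$ in which $S_i$ is a symmetric shrinking smoother with values in the convex hull of $\Theta_i$, and $D_{S_i}$ is finite almost everywhere.

**Theorem 2 (Neyman–Pearson lemma for GLR tests).** *Suppose that (A.1) holds, and let $\phi$ be any test.*

*(i) Let $\Theta'\subset\Theta_1\setminus\Theta_0$ be nonempty and compact. Unless $\phi=0$ almost everywhere or $\phi=1$ almost everywhere, there is a GLR test $\phi^*$ with*

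$$E_\theta\phi^*\le E_\theta\phi\quad(\theta\in\Theta_0),\qquad E_\theta\phi^*\ge E_\theta\phi\quad(\theta\in\Theta').$$

*(ii) Let $\nu_i$ be a probability measure on $\Theta_i$ for $i=0,1$, and let $0<\eta\le1$. There is a GLR test $\phi^*$ with*

$$|E_\theta\phi^*-E_\theta\phi|\le\eta\quad(\theta\in\Theta_0),\qquad E_\theta\phi^*\ge E_\theta\phi-\eta\quad(\theta\in\Theta_1),$$

*whose two fits satisfy, for every $\theta\in\mathbb R^n$,*

$$E_\theta\|S_i(y)-\theta\|^2\le2\sigma^2\{\mathrm{KL}(p_\theta\,\|\,p_{\nu_i})+\log(6/\eta)\}.\tag{4}$$

**Remark 4.** The comparison holds at each parameter value. In part (ii), a Wilks property of $\phi$ passes to $\phi^*$ up to $\eta$, as does any adaptive power property. For a simple null, admissible tests have convex acceptance regions (Birnbaum, 1955), and one such region is easy to reproduce by thresholding. That device does not cover general composite nulls and gives no control of the fit.

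For $0<\alpha<1$, define the minimax power

$$\beta^*=\sup\Big\{\inf_{\theta\in\Theta'}E_\theta\phi:\ \sup_{\theta\in\Theta_0}E_\theta\phi\le\alpha\Big\}.$$

Let $N_i(r)$ be the least number of balls of radius $\sqrt n\,r$, centered in $\Theta_i$, that cover $\Theta_i$.

**Theorem 3 (Minimax testing and estimation).** *Suppose that (A.1) holds, and let $\Theta'$ be as in Theorem 2.*

*(i) Some GLR test of level $\alpha$ has minimum power over $\Theta'$ equal to $\beta^*$.*

*(ii) For all $\delta\in(0,1)$ and $r_0,r_1>0$, some GLR test of level $\alpha$ has minimum power at least $\beta^*-\delta$, and its fits satisfy*

$$\sup_{\theta\in\Theta_i}\frac1nE_\theta\|S_i(y)-\theta\|^2\le r_i^2+\frac{2\sigma^2}{n}\Big\{\log N_i(r_i)+\log\frac{12}{\alpha\delta}\Big\},\qquad i=0,1.$$

**Remark 5.** Take $\mathcal F_j=\mathcal H(s,B)$ with any $s>0$. For every design, $\log N_i(r)\le Cr^{-1/s}$ when $r\le1$ (Kolmogorov and Tikhomirov, 1959). Choose $r_i=n^{-s/(2s+1)}$ and $\delta=\exp(-n^{1/(2s+1)})$.

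Both fits then have mean squared error $O(n^{-2s/(2s+1)})$, the optimal order for regular designs. The minimum power is within $\exp(-n^{1/(2s+1)})$ of the exact minimax value. This holds under exact concurvity too, even where the order of the minimax separation is unknown.

## 5 Comparison of GLR and LF Tests

We now use linear fits and the ordinary statistics $\lambda_n$ and $q_n$. Write $\|g\|_f^2=Eg(X)^2$. A pair of fits is *estimation optimal* if

$$E\|S_iy-\theta\|^2\le C_0\,n^{1/(2s+1)},\qquad i=0,1,\tag{5}$$

for all functions satisfying (A.3), where $m_d=0$ when $i=0$.

In (2), choose

$$k\asymp n^{1/(2s+1)},\qquad K/k\to\infty,\qquad K\sqrt k=o(n).\tag{6}$$

Put $\hat\sigma^2=RSS_1/n$ and $A_w=(P_1-P_0)+w(P_2-P_1)$. Because the projections are nested,

$$2\lambda_n=\frac{y^TA_wy}{\hat\sigma^2}\ \text{ for } w=2a-a^2,\qquad q_n=\frac{y^TA_wy}{\hat\sigma^2}\ \text{ for } w=a^2.$$

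With $k_1=s_0k-1$ and $k_2=s_0(K-k)$, define

$$\mu_w=k_1+wk_2,\qquad v_w^2=2(k_1+w^2k_2),\qquad Z_w=\frac{y^TA_wy/\hat\sigma^2-\mu_w}{v_w}.$$

Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$.

**Theorem 4 (One fit for both purposes).** *Suppose that (A.2)–(A.4) and (6) hold, and let $w$ be either weight above.*

*(i) The fits (2) are estimation optimal.*

*(ii) Under $H_0$, $Z_w\to N(0,1)$ in distribution, uniformly in the nuisance functions.*

*(iii) For $\alpha,\beta\in(0,1)$ there is $M$ such that, for large $n$, the test $I\{Z_w>z_\alpha\}$ has power at least $1-\beta$ whenever $\|m_d\|_f\ge M\rho_n$, where*

$$\rho_n^2=K^{-2s}+\frac{\sqrt k}{nw}.$$

*In particular, the GLR test with $K\asymp n^{2/(4s+1)}$ and the LF test with $K\asymp(n\sqrt k)^{1/(2s+1)}$ attain, respectively,*

$$\rho_n^{\rm GLR}=n^{-2s/(4s+1)},\qquad \rho_n^{\rm LF}=n^{-s(4s+3)/\{2(2s+1)^2\}}.$$

The first rate is Ingster's optimal rate. The second is slower, because $(4s+3)(4s+1)=4(2s+1)^2-1$. The next theorem shows that no other estimation-optimal linear fit improves it.

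**Theorem 5 (Limit of the LF test).** *Suppose that (A.3) and (A.4) hold, the covariates are uniform on $[0,1]^d$, and the errors are Gaussian. Let $S_0$ be any matrix determined by the first $d-1$ covariates, let $S_1$ be any matrix determined by all covariates, and suppose that (5) holds.*

*Let $c_n$ be critical values, possibly depending on the design, with $\Pr(q_n>c_n)\le\alpha+o(1)$ at $\theta=0$. If $\rho_n=o(\rho_n^{\rm LF})$, there are alternatives satisfying (A.3) and $\|m_d\|_f\ge\rho_n$ against which the power is at most $\alpha+o(1)$.*

**Remark 6.** To detect all alternatives of size $\rho$ with estimation-optimal linear fits, the LF test needs a sample larger by a factor of order $\rho^{-1/\{2s(4s+3)\}}$. This factor grows slowly but without bound, so the minimax efficiency of the LF test relative to the GLR test is zero.

**Remark 7.** Hong and Lee (2013) and Chatla (2022) use a conventional kernel smoother and alternatives of fixed shape, so their results do not conflict with ours. They attribute the inefficiency of the GLR statistic to its first-order term. Here that term supplies the power. A direction fitted with small weight $a$ adds $a^2\sigma^2$ to the estimation variance. It receives weight about $2a$ in the GLR statistic, but only $a^2$ in the LF statistic.

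## 6 Summary and Conclusions

Once symmetric shrinking smoothers are allowed to be nonlinear, and the statistic is centered as in (3), the GLR principle loses no power and the fits need not be undersmoothed. For Hölder classes, an average of two linear fits already gives the optimal rates for both testing and estimation. The quadratic LF test has no such linear fit.

Theorems 1–3 assume Gaussian errors of known variance. Their penalties depend on the design and need not be sums over components, and we give no efficient algorithm for them. Theorem 5 concerns linear fits only. Computable transport smoothers and an analogue for generalized additive models remain open.

## References

Bickel, P. J., Ritov, Y. (2003). *Ann. Statist.* 31, 1033–1053.

Birnbaum, A. (1955). *Ann. Math. Statist.* 26, 21–36.

Brenier, Y. (1991). *Comm. Pure Appl. Math.* 44, 375–417.

Buja, A., Hastie, T., Tibshirani, R. (1989). *Ann. Statist.* 17, 453–510.

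Caffarelli, L. A. (2000). *Comm. Math. Phys.* 214, 547–563.

Carbery, A., Wright, J. (2001). *Math. Res. Lett.* 8, 233–248.

Chatla, S. B. (2022). Nonparametric inference for additive models estimated via simplified smooth backfitting. arXiv:2209.07079.

Chewi, S., Pooladian, A.-A. (2022). arXiv:2203.04954.

Cordero-Erausquin, D. (2002). *Arch. Ration. Mech. Anal.* 161, 257–269.

de Jong, P. (1987). *Probab. Theory Related Fields* 75, 261–277.

Fan, J., Jiang, J. (2005). *J. Amer. Statist. Assoc.* 100, 890–907.

Fan, J., Zhang, C., Zhang, J. (2001). *Ann. Statist.* 29, 153–193.

García Trillos, N., Sen, B. (2023). arXiv:2312.08135.

Gribonval, R. (2011). *IEEE Trans. Signal Process.* 59, 2405–2410.

Hong, Y., Lee, Y.-J. (2013). *Ann. Statist.* 41, 1166–1203.

Huang, L.-S., Yu, C.-H. (2019). *J. Comput. Graph. Statist.* 28, 386–400.

Hutter, M. (2007). The loss rank principle for model selection. *Proc. COLT 2007*.

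Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* 2.

Kolmogorov, A. N., Tikhomirov, V. M. (1959). *Uspekhi Mat. Nauk* 14(2), 3–86.

Lehmann, E. L. (2006). On likelihood ratio tests. arXiv:math/0610835.

Liu, M., Shang, Z., Cheng, G. (2018). arXiv:1802.06308.

Mammen, E., Sperlich, S. (2022). *Biometrika* 109, 137–152.

McCann, R. J. (1995). *Duke Math. J.* 80, 309–323.

Moreau, J.-J. (1965). *Bull. Soc. Math. France* 93, 273–299.

Shang, Z., Cheng, G. (2013). *Ann. Statist.* 41, 2608–2638.

Sion, M. (1958). *Pacific J. Math.* 8, 171–176.

Stein, C. M. (1981). *Ann. Statist.* 9, 1135–1151.

Stone, C. J. (1985). *Ann. Statist.* 13, 689–705.

Tropp, J. A. (2012). *Found. Comput. Math.* 12, 389–434.

Valdimarsson, S. I. (2007). *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)* 6, 441–456.

Wald, A. (1950). *Statistical Decision Functions*. Wiley.

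Wei, Y., Wainwright, M. J., Guntuboyina, A. (2019). *Ann. Statist.* 47, 994–1024.

Yang, Y., Barron, A. (1999). *Ann. Statist.* 27, 1564–1599.

# Supplementary Material

## S1 Results Used from the Literature

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$.

**(F1)** Let $e^{-V}$ be a probability density with finite second moment, where $V$ is smooth and $\nabla^2V\preceq I$. There is a gradient of a convex function that carries it to $\gamma$, and this map is unique almost everywhere (Brenier, 1991; McCann, 1995). It is 1-Lipschitz (Caffarelli, 2000; in this form, Chewi and Pooladian, 2022, Theorem 1).

**(F2)** A function on a product of two compact convex sets that is affine and continuous in each argument has a saddle point (Sion, 1958).

**(F3)** Let $\Psi_i\in\mathbb R^N$ be i.i.d., with $E\Psi_i\Psi_i^T=I$ and $\|\Psi_i\|^2\le L$. With probability at least $1-2Ne^{-cn/L}$, the eigenvalues of $n^{-1}\sum_i\Psi_i\Psi_i^T$ lie in $[1/2,2]$ (Tropp, 2012, Theorem 1.1).

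**(F4)** Under (A.4), let $A_n$ be symmetric with zero diagonal and $\|A_n\|_{\rm op}/\|A_n\|_F\to0$. Then $\epsilon^TA_n\epsilon/(\sqrt2\,\sigma^2\|A_n\|_F)\to N(0,1)$ in distribution (de Jong, 1987, Theorem 5.2).

**(F5)** A nonzero polynomial $Q$ of degree at most two in Gaussian variables satisfies $\Pr\{|Q|\le\delta(EQ^2)^{1/2}\}\le C\sqrt\delta$, with $C$ universal (Carbery and Wright, 2001).

## S2 Required Lemmas and Proofs

In the proofs of Theorems 1–3 we rescale so that $\sigma=1$.

**Lemma 1.** *Let $S$ be a symmetric shrinking smoother, let $T=I-S$, and let the errors be standard Gaussian.*

*(a) For every open or closed set $A$, $\int_AL_S(y)\,dy=\gamma\{T(A)\}$.*

*(b) For every $\theta$, $E_\theta\|S(y)-\theta\|^2\le2E_\theta\log\{p_\theta(y)/L_S(y)\}$.*

*Proof.* (a) The area formula for Lipschitz maps gives

$$\int_Ap_0(T(y))\det\nabla T(y)\,dy=\int p_0(z)\,\#\{A\cap T^{-1}(z)\}\,dz.$$

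Write $T=\nabla u$ with $u$ convex. Then $T^{-1}(z)$ is the subdifferential of the conjugate $u^*$ at $z$. This set has at most one point for almost every $z$, because $u^*$ is differentiable almost everywhere in the interior of its domain and the boundary of that domain is null. The right side is therefore $\gamma\{T(A)\}$.

(b) We have

$$2\log(p_\theta/L_S)=\|S-\theta\|^2-2\epsilon^T(S-\theta)+2D_S.$$

Since $S$ is Lipschitz, Gaussian integration by parts gives $E_\theta\,\epsilon^T(S-\theta)=E_\theta\operatorname{tr}\nabla S$. Finally, $D_S\ge\operatorname{tr}\nabla S$, because $-\log(1-x)\ge x$ on $[0,1]$. ∎

### Proof of Theorem 1

**Part (i).** For $V=-\log p_\pi$, differentiation gives

$$\nabla^2V(y)=I-\operatorname{cov}(\theta\mid y)\preceq I.$$

By (F1), $T=T_\pi$ exists and is 1-Lipschitz. Hence $S=I-T$ is a symmetric shrinking smoother.

For compact $A$, Lemma 1(a) and the transport property give

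$$\int_AL_S=\gamma\{T(A)\}=\int_{T^{-1}(T(A))}p_\pi\ge\int_Ap_\pi.$$

Thus $L_S\ge p_\pi$ almost everywhere. Since $\int L_S\le1$, equality holds almost everywhere.

Conversely, suppose that a symmetric shrinking smoother $\tilde S=I-\tilde T$ has $L_{\tilde S}=p_\pi$. For closed $F$, Lemma 1(a) gives $\int_{\tilde T^{-1}(F)}p_\pi\le\gamma(F)$. Two probability measures that are ordered on all closed sets coincide, so $\tilde T$ carries $p_\pi$ to $\gamma$. By (F1) and continuity, $\tilde T=T$.

**Part (ii).** Fix a unit vector $e$, and let $b$ be the maximum of $e^T\theta$ over the support of $\pi$. It suffices to prove $e^TS(y)\le b$ for all $y$.

Write $S=\nabla\psi$. For $t>0$, put

$$\psi_t(y)=\psi(y+te),\qquad S_t=\nabla\psi_t,\qquad T_t(y)=y-S_t(y)=T(y+te)-te.$$

The map $S_t$ is also a symmetric shrinking smoother. The definition of $b$ gives

$$p_\pi(y+te)\le p_\pi(y)\exp(tb-te^Ty-t^2/2).$$

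By part (i), for almost every $y$,

$$L_{S_t}(y)=p_\pi(y+te)\exp\{te^Ty+t^2/2-te^TS(y+te)\}\le p_\pi(y)\exp\{tb-te^TS(y+te)\}.$$

Fix $c>tb$ and consider the open set $U=\{\psi_t-\psi>c\}$. On $U$, convexity gives $te^TS(y+te)\ge\psi_t(y)-\psi(y)>c$. Lemma 1(a) now yields

$$\gamma\{T_t(U)\}\le e^{tb-c}\int_Up_\pi.\tag{7}$$

We next compare $T(U)$ with $T_t(U)$. Suppose that $z=T(y)=T_t(y')$ with $y\in U$. Then $y$ minimizes the convex function $\frac12\|x\|^2-\psi(x)-z^Tx$, and $y'$ minimizes the same function with $\psi_t$ in place of $\psi$. Adding the two resulting inequalities gives

$$(\psi_t-\psi)(y')\ge(\psi_t-\psi)(y)>c,$$

so $y'\in U$. Hence $T(U)\cap T_t(\mathbb R^n)\subset T_t(U)$.

The set $T(\mathbb R^n)$ has $\gamma$-measure one, so its complement is Lebesgue null. The same holds for its translate $T_t(\mathbb R^n)$. Therefore

$$\int_Up_\pi=\gamma\{T(U)\}\le\gamma\{T_t(U)\}.$$

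Together with (7), this forces $\int_Up_\pi=0$. As $U$ is open and $p_\pi>0$, the set $U$ is empty. Since $c>tb$ was arbitrary, $\psi(y+te)-\psi(y)\le tb$ for all $y$. Divide by $t$ and let $t\downarrow0$.

**Part (iii).** Combine part (i) with Lemma 1(b). ∎

The next lemma is Wald's argument, modified so that prescribed mass is kept in the least favorable priors.

**Lemma 2.** *Let $A_0,A_1\subset\mathbb R^n$ be nonempty and compact. Let $\kappa_0,\kappa_1$ be measures on them of combined mass $\eta\ge0$, and let $\phi$ be a test. There are a test $\phi^*$ and measures $\Pi_i\ge\kappa_i$ on $A_i$, of combined mass $1+\eta$, such that*

$$E_\theta\phi^*\le E_\theta\phi+\eta\ \text{ on }A_0,\qquad E_\theta\phi^*\ge E_\theta\phi-\eta\ \text{ on }A_1.$$

*If $\Pi_0\ne\Pi_1$, then $\phi^*=I\{p_{\Pi_1}>p_{\Pi_0}\}$ almost everywhere.*

*Proof.* Regard $\kappa=(\kappa_0,\kappa_1)$ as a measure on the disjoint union of $A_0$ and $A_1$. For a test $\chi$ and a probability measure $\Pi$ on this union, set

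$$\Delta_\chi(i,\theta)=(-1)^iE_\theta(\chi-\phi),\qquad F(\chi,\Pi)=\int\Delta_\chi\,d(\Pi+\kappa).$$

The tests form a weak* compact convex subset of $L^\infty$, and the measures $\Pi$ form a weakly compact convex set. The function $F$ is affine and continuous in each argument. By (F2) there is a saddle point $(\phi^*,\Pi^*)$, so for every $\Pi$,

$$F(\phi^*,\Pi)\le F(\phi^*,\Pi^*)\le F(\phi,\Pi^*)=0.$$

Taking point masses for $\Pi$ gives $\Delta_{\phi^*}\le-\int\Delta_{\phi^*}\,d\kappa\le\eta$ everywhere. These are the two stated inequalities.

Let $\Pi_0$ and $\Pi_1$ be the two parts of $\Pi^*+\kappa$. The test $\phi^*$ minimizes $\int\chi\,(p_{\Pi_0}-p_{\Pi_1})$ over all tests $\chi$. If $\Pi_0\ne\Pi_1$, the function $p_{\Pi_0}-p_{\Pi_1}$ is real analytic and, by injectivity of Gaussian convolution, not identically zero. Its zero set is therefore null, which proves the last claim. ∎

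### Proof of Theorem 2

Suppose that the measures in Lemma 2 are distinct and nonzero, with $A_i\subset\Theta_i$. Write $|\Pi_i|$ for their masses and put $\pi_i=\Pi_i/|\Pi_i|$. By Theorem 1, $\phi^*$ is the GLR test with $S_i=S_{\pi_i}$ and $c=\log(|\Pi_0|/|\Pi_1|)$.

**Part (i).** Apply Lemma 2 with $A_0=\Theta_0$, $A_1=\Theta'$ and $\eta=0$. The two measures have disjoint supports and combined mass one, so they differ.

If $\Pi_0=0$, then $\phi^*=1$. The inequality on $\Theta_0$ then forces $\phi=1$ almost everywhere, which was excluded. Likewise, $\Pi_1=0$ forces $\phi=0$. Both measures are therefore nonzero.

**Part (ii).** Pick $\theta^\circ\in\Theta_1\setminus\Theta_0$, and apply Lemma 2 with

$$A_i=\Theta_i,\qquad\kappa_0=\tfrac\eta3\nu_0,\qquad\kappa_1=\tfrac\eta3(\nu_1+\delta_{\theta^\circ}).$$

Both measures $\Pi_i$ are nonzero, and only $\Pi_1$ charges $\theta^\circ$. Since $\Theta_0\subset\Theta_1$, the two inequalities of the lemma give the claims about rejection probabilities.

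As $|\Pi_i|\le2$, we have $\pi_i\ge(\eta/6)\nu_i$ and hence $p_{\pi_i}\ge(\eta/6)p_{\nu_i}$. Theorem 1(iii) now gives (4). ∎

### Proof of Theorem 3

The tests of level $\alpha$ form a weak* compact set, on which the minimum power is upper semicontinuous. Hence some test $\phi$ attains $\beta^*$. It is neither 0 nor 1 almost everywhere, because $\beta^*\ge\alpha>0$ and $\alpha<1$. Part (i) follows from Theorem 2(i).

For part (ii), let $\nu_i$ be uniform on the centers of a minimal covering of $\Theta_i$. For $\theta\in\Theta_i$, keeping only the nearest center in $p_{\nu_i}$ gives

$$2\,\mathrm{KL}(p_\theta\,\|\,p_{\nu_i})\le nr_i^2+2\log N_i(r_i).$$

Apply Theorem 2(ii) to the test $(1-\delta/2)\phi$ with $\eta=\alpha\delta/2$. The resulting test has size at most $(1-\delta/2)\alpha+\eta=\alpha$. Its minimum power is at least $\beta^*-\delta/2-\eta\ge\beta^*-\delta$. The risk bound follows from (4). ∎

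From here on $\sigma$ is general. The constants $c$ and $C$ may change from line to line. They, and all stochastic orders, are uniform over the functions in (A.3). A bold letter denotes the vector of values of a function at the design.

**Lemma 3.** *Suppose that (A.2), (A.3) and (6) hold.*

*(a) On an event $\mathcal E_n$ of probability tending to one,*

$$\tfrac n2\|v\|_f^2\le\|\mathbf v\|^2\le2n\|v\|_f^2\quad(v\in\mathcal V_2),\qquad\max_i(P_2)_{ii}\le CK/n,$$

*and the projections $P_1-P_0$ and $P_2-P_1$ have ranks $k_1$ and $k_2$.*

*(b) For $g=\alpha_0+\sum_{j<d}m_j$, we have $\|(P_2-P_0)\mathbf g\|^2=o_p(\sqrt k)$.*

*Proof.* (a) Decompose $v\in\mathcal V_2$ into a constant and univariate terms with Lebesgue integral zero. These terms are orthogonal in $L^2(dx)$, whose norm is equivalent to $\|\cdot\|_f$. Absorbing the constant into one term, we obtain $v=\sum_lv_l(x_l)$ with

$$\sum_l\|v_l\|_{L^2(dx)}\le C\|v\|_f,\tag{8}$$

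where $v_l\in\mathcal S_k$ for $l<d$ and $v_d\in\mathcal S_K$.

Equivalence of norms for polynomials on a cell gives $\|v\|_\infty^2\le CK\|v\|_f^2$. An $L^2(f)$-orthonormal basis $\Psi$ of $\mathcal V_2$ therefore satisfies $\|\Psi(x)\|^2\le CK$. Since $n/K$ grows at least polynomially, (F3) gives the norm comparison with probability tending to one.

On that event, $(P_2)_{ii}\le2\|\Psi(X_i)\|^2/n$. Evaluation at the design is also injective on $\mathcal V_2$, which gives the ranks.

(b) For $j<d$, let $b_j$ be the residual of $m_j$ after $L^2(dx)$ projection onto $\mathcal S_k$, and let $b=\sum_{j<d}b_j$. Taylor's theorem gives $\|b_j\|_\infty\le Ck^{-s}$. Since $g-b\in\mathcal V_0$, on $\mathcal E_n$ we have

$$\|(P_2-P_0)\mathbf g\|^2\le\|P_2\mathbf b\|^2\le2n\Big\|\frac1n\sum_ib(X_i)\Psi(X_i)\Big\|^2.$$

The right side has expectation at most

$$2n\sup_{v\in\mathcal V_2,\ \|v\|_f=1}\{Eb(X)v(X)\}^2+CKk^{-2s}.$$

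The function $b_j$ integrates to zero on each of the $k$ cells. For $l\ne j$, the Lipschitz property therefore gives $|\int b_j(u)f_{jl}(u,x)\,du|\le Ck^{-s-1}$.

The product $b_jv_j$ also integrates to zero on each cell, so $|\int b_jv_jf_j|\le Ck^{-s-1}\|v_j\|_{L^2(dx)}$. By (8), $|Eb(X)v(X)|\le Ck^{-s-1}\|v\|_f$.

Using $k^{-2s}\asymp k/n$, the expectation is $O(1/k+Kk/n)$. This is $o(\sqrt k)$ by (6). ∎

### Proof of Theorem 4

**Part (i).** The matrix $I-S_i$ is a contraction that vanishes on $\mathcal V_i$. Hence $\|(I-S_i)\theta\|^2\le Cnk^{-2s}\le Ck$ under the corresponding model. Also $\operatorname{tr}S_i^2\le s_0(dk+a^2K)\le Ck$. These bounds give (5).

**Part (ii).** Under either hypothesis,

$$RSS_1=\|\epsilon\|^2-\epsilon^T(2S_1-S_1^2)\epsilon+2\theta^T(I-S_1)^2\epsilon+\|(I-S_1)\theta\|^2.$$

Since $\operatorname{tr}S_1\le C\sqrt{kK}$, this equals $n\sigma^2+O_p(\sqrt n+\sqrt{kK})$. Moreover, $w\le2a$ gives $\mu_w\le C\sqrt{kK}$ and $v_w\asymp\sqrt k$. By (6),

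$$\mu_w\,|\hat\sigma^2/\sigma^2-1|=O_p\big(\sqrt{kK/n}+kK/n\big)=o_p(\sqrt k).$$

Consequently, under either hypothesis,

$$Z_w=\{1+o_p(1)\}\,\frac{y^TA_wy/\sigma^2-\mu_w}{v_w}+o_p(1).\tag{9}$$

On $\mathcal E_n$, $\operatorname{tr}A_w=\mu_w$ and $2\|A_w\|_F^2=v_w^2$. Furthermore,

$$\sum_i(A_w)_{ii}^2\le2\max_i(P_2)_{ii}\,(k_1+w^2k_2)=o(k).$$

The diagonal part of $\epsilon^TA_w\epsilon$ is therefore $\sigma^2\mu_w+o_p(\sqrt k)$. The off-diagonal part of $A_w$ has bounded operator norm and squared Frobenius norm $\{1+o(1)\}v_w^2/2$. Applying (F4) given the design yields

$$\frac{\epsilon^TA_w\epsilon/\sigma^2-\mu_w}{v_w}\to N(0,1).\tag{10}$$

Put $G=\theta^TA_w\theta$. Then

$$y^TA_wy=\epsilon^TA_w\epsilon+G+2\theta^TA_w\epsilon,\tag{11}$$

and the last term has conditional variance at most $4\sigma^2G$. Under $H_0$, the bound $A_w\preceq P_2-P_0$ and Lemma 3(b) give $G=o_p(\sqrt k)$. The claim follows from (9)–(11).

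**Part (iii).** Choose $\tilde m\in\mathcal S_K$ with $\|\tilde m-m_d\|_\infty\le CK^{-s}$. Functions in $\mathcal V_0$ do not depend on $x_d$. Thus, on $\mathcal E_n$, (A.2) gives

$$\|(P_2-P_0)\tilde{\mathbf m}\|^2=\min_{v\in\mathcal V_0}\|\tilde{\mathbf m}-\mathbf v\|^2\ge cn\min_{t\in\mathbb R}\int_0^1(\tilde m-t)^2\,dx\ge cn\operatorname{var}\tilde m(X_d).$$

Since $Em_d(X_d)=0$, the triangle inequality and Lemma 3(b) give

$$\|(P_2-P_0)\theta\|\ge c\sqrt n\,\|m_d\|_f-C\sqrt n\,K^{-s}-o_p(k^{1/4}).$$

We have $w\le1$, $A_w\succeq w(P_2-P_0)$ and $nw\rho_n^2\ge\sqrt k$. If $\|m_d\|_f\ge M\rho_n$ with $M$ large, it follows that

$$\sqrt G\ge\{cM-C-o_p(1)\}\,k^{1/4}.$$

By the choice of $M$, the ratio $G/v_w$ exceeds any prescribed constant with probability tending to one. The cross term in (11) is then $o_p(G)$, and the power claim follows from (9)–(11).

Both stated choices of $K$ satisfy (6). Indeed, $K/k\to\infty$ and $K\le Cn^{2/(4s+1)}$, while $2/(4s+1)+1/(4s+2)<1$ for $s>1/2$. Substituting $w\asymp\sqrt{k/K}$ and $w=k/K$ gives the two rates. ∎

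### Proof of Theorem 5

Let $k=n^{1/(2s+1)}$, $W=S_1-S_0$ and $\tau=\|W^TW\|_F$. Applying (5) at $\theta=0$ gives

$$E\|S_0\|_F^2+E\|S_1\|_F^2\le Ck,\qquad\text{hence}\qquad\|W\|_F^2=O_p(k).\tag{12}$$

Fix a nonzero smooth function $h$ supported in $(0,1)$ with $\int h=0$. Scale it so that all the functions

$$m_\xi(x)=\ell^{-s}\sum_{l=1}^\ell\xi_l\,h(\ell x-l+1),\qquad\ell\ge1,\quad\xi\in\{-1,1\}^\ell,$$

belong to $\mathcal H(s,B)$. They have mean zero and norm $\|h\|_2\,\ell^{-s}$. We take $m_d=m_\xi$, with $\xi$ uniformly distributed, and set the other terms of (1) to zero.

Let $\mathbf h_l$ have entries $h(\ell X_{id}-l+1)$. These vectors are orthogonal. If $\ell\le n^{2/3}$, Bernstein's inequality and a union bound show that, with probability tending to one,

$$cn/\ell\le\|\mathbf h_l\|^2\le Cn/\ell\qquad\text{for all }l.\tag{13}$$

**Step 1: accurate estimation forces a large null variance.** Take $\ell=\lfloor tk\rfloor$ for a fixed small $t>0$. Averaging the squared bias in (5) over $\xi$ gives

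$$E\sum_l\|(S_1-I)\mathbf h_l\|^2\le Ck\ell^{2s}.$$

The entries of $\mathbf h_l$ are i.i.d. with mean zero and variance $\|h\|_2^2/\ell$, and they are independent of $S_0$. Hence

$$E\sum_l\|S_0\mathbf h_l\|^2=\|h\|_2^2\,E\|S_0\|_F^2\le Ck.$$

On the event (13), let $U$ have the orthonormal columns $\mathbf h_l/\|\mathbf h_l\|$. The expectation of $\|(W-I)U\|_F^2$ on that event is at most $Ck\ell^{2s+1}/n\le Ct^{2s}\ell$.

By Markov's inequality, $\|(W-I)U\|_F^2\le\ell/4$ with probability at least $1-Ct^{2s}-o(1)$. In that case $\|WU\|_F^2\ge\ell/4$, and the Cauchy–Schwarz inequality gives

$$\tau\ge\frac{\operatorname{tr}(W^TWUU^T)}{\|UU^T\|_F}\ge\frac{\sqrt\ell}{4}.$$

Since $t$ is arbitrary, $\sqrt k=O_p(\tau)$.

**Step 2: the difference of the fits barely responds to finer alternatives.** Because $\rho_n=o(\rho_n^{\rm LF})$, we can choose a new $\ell\le n^{2/3}$ with

$$\frac{\ell^{2s+1}}{n\sqrt k}\to\infty,\qquad\|h\|_2\,\ell^{-s}\ge\rho_n.$$

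By (12) and (13), averaging over $\xi$ gives

$$E_\xi\|W\mathbf m_\xi\|^2=\ell^{-2s}\sum_l\|W\mathbf h_l\|^2\le Cn\ell^{-2s-1}\|W\|_F^2=o_p(\sqrt k).$$

Given the design and $\xi$, the variable $\mathbf m_\xi^TW^TW\epsilon$ has variance at most $\sigma^2\tau\|W\mathbf m_\xi\|^2$. Step 1 therefore implies

$$\|W(\mathbf m_\xi+\epsilon)\|^2=\|W\epsilon\|^2+o_p(\tau).$$

**Step 3: conclusion.** For both $y=\epsilon$ and $y=\mathbf m_\xi+\epsilon$, we have $\|Wy\|^2=O_p(k)$. By (5), $\sqrt{RSS_1}=\|\epsilon\|+O_p(\sqrt k)$, so $\hat\sigma^2/\sigma^2=1+O_p(\sqrt{k/n})$.

Since $s>1/2$, we have $k\sqrt{k/n}=o(\sqrt k)$. Thus, in both cases,

$$q_n=\|W\epsilon\|^2/\sigma^2+o_p(\tau).$$

Given the design, $\|W\epsilon\|^2/\sigma^2$ has variance $2\tau^2$. By (F5), it lies within $\delta\tau$ of $c_n$ with probability at most $C\sqrt\delta+o(1)$, for every fixed $\delta>0$.

The rejection probability averaged over $\xi$ therefore differs from the rejection probability at $\theta=0$ by $o(1)$. Some $\xi$ has power no greater than this average, which proves the theorem. ∎
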